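# Heavy Tails Cannot Be Exploited in an Unknown Basis: The Exact Optimal Error of Overparameterized Mixture Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the smallest test error that any algorithm can achieve in the mixture model used to study benign overfitting. In this model the noise is a product distribution rotated by an unknown orthogonal matrix. Let $n$ be the sample size, $p$ the dimension, $\pm\mu$ the class means and $\Sigma$ the noise covariance. We prove that when $1\ll n\ll p$, the optimal error converges to an explicit function of the label noise rate and of $n\|\mu\|^4/\mathrm{tr}\,\Sigma^2$. The limit is the same for every direction of $\mu$ and for all marginals with $4+\varepsilon$ moments and no gaps in their support, even if the algorithm knows these marginals. Consequently, no rotation-invariant kernel method and no fully connected network trained by gradient descent can profit from heavy tails. The maximum margin classifier is exactly optimal without label noise, and we compute what it loses with label noise. Counterexamples show that the conclusion can fail if the basis is known, if $n$ is proportional to $p$, or if the noise is discrete. The main tool is a Cameron–Martin formula for projections of product measures onto $o(p)$ dimensions.

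## 1 Introduction

A model that fits noisy training labels perfectly can still predict almost optimally. This is called benign overfitting [3]. In classification, it is commonly studied in the mixture model of Chatterji and Long [2], whose inputs are $x=Uq+\tilde y\mu$. Here $\tilde y$ is the clean label, $q$ has independent coordinates, and $U$ is an arbitrary orthogonal matrix.

Okudo and Kobayashi [1] observed that features of trained networks have tails heavier than Gaussian. They extended the guarantee for the maximum margin classifier to $\alpha$ sub-exponential noise, and argued from a Gaussian impossibility result [9] that their signal condition is optimal in a worst-case sense. They also asked whether new algorithms could leverage heavy tails to generalize better in high dimensions, and what follows for deep networks.

A Gaussian counterexample cannot answer this question, because Gaussian noise has the smallest Fisher information for its variance. If the independent coordinates are observed, transforming them one by one improves on the Gaussian threshold [13, 14]. For the generalized normal noise with shape $1/4$ simulated in [1], the improvement is polynomial in $p$ (Proposition 8). In the mixture model, however, $U$ hides the coordinates. The question is whether any part of this gain survives.

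We show that none of it survives when $n=o(p)$. With label noise rate $\eta$ and $\lambda^2=\lim n\|\mu\|^4/\mathrm{tr}\,\Sigma^2$, the optimal error converges to
$$\eta+(1-2\eta)\,\Phi(-\lambda\sqrt{r_*}),$$
where $r_*$ solves a scalar equation involving only $\lambda$ and $\eta$. The lower bound holds separately for each noise distribution and each mean vector, and it places no limit on computation. A reweighted average of the samples comes arbitrarily close to it in time $O(np)$.

### 1.1 Related works

**Benign overfitting in classification:** Bounds for maximum margin and ridge classifiers on mixtures appear in [1, 2, 4, 5, 7]. Hashimoto, Volgushev and Zwiernik [6] allow polynomial tails. Montanari et al. [8] prove Gaussian universality for maximum margin classifiers. These results concern particular algorithms, so they do not exclude a better one that uses the shape of the noise.

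**Optimal error:** For Gaussian mixtures, Jin [9] proves impossibility results, and Buna, Liu and Rebeschini [12] study minimax rates. Lelarge and Miolane [10] and Léger and Couillet [11] compute the Bayes risk with missing or uncertain labels when $n\asymp p$. Our formula is the $n/p\to0$ form of such Gaussian formulas. The new statement is that it remains a lower bound for non-Gaussian noise. Existing universality theorems for optimal inference [13, 15] rely on independent observed components, which the unknown rotation destroys.

**Rotation-invariant algorithms:** Ng [16], Li, Zhang and Arora [17], and Ghosh et al. [18] show that these algorithms are inefficient for particular structured targets. We use the same symmetry, but ask about the structure of the noise and obtain the exact error.

**Gram matrices and proof techniques:** Bubeck and Ganguly [19] prove a total variation central limit theorem for Gram matrices with log-concave entries and no signal, when $p\gg n^3\log^2p$. Their proof bounds the Fisher information of a projection by the method of [20], and it is the closest ancestor of our Theorem 12. It requires a spectral gap, which distributions with tails heavier than exponential do not have. We also use the splitting of a distribution into a smooth part and a remainder, as in [21], the pinning argument of [22], and a cavity computation modeled on [10].

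## 2 Preliminaries

### 2.1 Notation

All quantities may depend on $p$, and limits are taken as $p\to\infty$. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms. For measures, $\|P-Q\|_1=\sup_{|F|\le1}|\int F\,d(P-Q)|$. The variable $Z$ is standard normal and independent of everything else, and $\Phi$ is its distribution function. We write $a\wedge b=\min(a,b)$. Constants $c,C$ may change from line to line.

### 2.2 Gap-free distributions

**Definition 1.** A family of distributions on $\mathbb R$ is *gap-free* if for every $\varepsilon>0$ there is $c>0$ with the following property. Each member $\pi$ has a closed interval $I\subset[-1/c,1/c]$ of length at least $c$ such that $\pi(I)\ge1-\varepsilon$ and $\pi(B)\ge c\,\mathrm{Leb}(B)$ for all Borel sets $B\subset I$.

**Example 2.** A distribution is gap-free if it has a continuous positive density on an open interval carrying all its mass. This includes every generalized normal, Student, log-normal, exponential and uniform distribution. Atoms are allowed: if $X$ has a continuous positive density on $\mathbb R$, the ReLU feature $\max(X,0)$ is gap-free. Centering preserves the property.

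### 2.3 Data generation process

Fix a product distribution $P_{\rm clust}$ on $\mathbb R^p$ with covariance $\Sigma=\mathrm{diag}(\sigma_j^2)$, a vector $\nu\in\mathbb R^p$, an orthogonal matrix $U$, and a constant $\eta\in[0,1/2)$. Put $\mu=U\nu$.

1. Draw $\tilde y$ uniformly from $\{\pm1\}$ and, independently, $q\sim P_{\rm clust}$.
2. Set $x=Uq+\tilde y\mu=U(q+\tilde y\nu)$.
3. Independently, set $y=-\tilde y$ with probability $\eta$, and $y=\tilde y$ otherwise.

This is the model of [1, 2] with random label flips. The training set consists of $n$ independent copies $(x_i,y_i)$.

### 2.4 Learning algorithms

A *learner* is a possibly randomized rule that predicts a label $\hat y$ from the training set and a fresh input $x$.

**Definition 3.** The *optimal error* is
$$R_p^*=\inf_{\hat y}\ \sup_U\ \mathbb P[\hat y\ne y].$$
The probability is over the training set, the test point and the learner's randomness. The learner may depend on $P_{\rm clust}$, $\nu$ and $\eta$.

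A learner is *rotation-invariant* if the law of its prediction is unchanged when one orthogonal map is applied to all inputs. Examples include inner-product and radial kernel methods. They also include networks whose first layer is fully connected with i.i.d. Gaussian initialization, trained by full-batch or stochastic gradient descent with any learning rate schedule [16, 17].

We study two linear learners, both rotation-invariant. The *maximum margin classifier* minimizes $\|w\|$ subject to $y_i\,w\cdot x_i\ge1$ for all $i$.

The *reweighting algorithm* is a sample-split form of belief propagation. Divide $\{1,\dots,n\}$ into $K$ blocks $B_1,\dots,B_K$ whose sizes differ by at most one. Put $h_\eta=\frac12\log\frac{1-\eta}{\eta}$. For a set $\mathcal A$ of blocks, define $w_0(\mathcal A)=0$ and
$$w_t(\mathcal A)=\frac{\|\mu\|^2}{\mathrm{tr}\,\Sigma^2}\sum_{l\in\mathcal A}\sum_{i\in B_l}\tanh\!\big(h_\eta y_i+w_{t-1}(\mathcal A\setminus\{l\})\cdot x_i\big)\,x_i .$$
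If $\eta=0$, the hyperbolic tangent is read as $y_i$. For a depth $t<K$, the algorithm predicts $\mathrm{sign}(w_t(\{1,\dots,K\})\cdot x)$. For fixed $K$ it takes time $O(np)$.

### 2.5 Assumptions

- **(A1)** There are constants $C_0$ and $\varepsilon_0\in(0,1)$ such that $\mathbb Eq_j=0$, $\sigma_j^2\ge1/C_0$ and $\mathbb E|q_j|^{4+\varepsilon_0}\le C_0$ for all $j$ and $p$.
- **(A2)** The marginals of $P_{\rm clust}$, over all $j$ and $p$, form a gap-free family.
- **(A3)** $n\to\infty$ and $n/p\to0$.
- **(A4)** $\lambda_p:=\sqrt n\,\|\mu\|^2/\sqrt{\mathrm{tr}\,\Sigma^2}$ converges to some $\lambda\in[0,\infty]$.

The moment bound holds for $\alpha$ sub-exponential marginals with any $\alpha>0$. The marginals may be skewed and may differ from each other. The direction of $\nu$ is arbitrary, and $n/p$ may tend to zero arbitrarily slowly.

## 3 Main results

### 3.1 Optimal error

For the pair of labels $(\tilde y,y)$ in Section 2.3, define
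$$H(t)=\mathbb E\Big[\,\mathbb E\big[\tilde y\mid y,\ \sqrt t\,\tilde y+Z\big]^2\Big],\qquad t\ge0.$$
For $\lambda<\infty$, the equation
$$r=H(\lambda^2r)\tag{1}$$
has a unique solution $r_*\in[(1-2\eta)^2,1]$, by Lemma 9. Put
$$R_\eta(\lambda)=\eta+(1-2\eta)\Phi(-\lambda\sqrt{r_*}),\qquad R_\eta(\infty)=\eta .$$
In particular, $R_0(\lambda)=\Phi(-\lambda)$.

**Theorem 4.** Under (A1)–(A4),
$$\lim_{p\to\infty}R_p^*=R_\eta(\lambda).$$
If $0<\lambda<\infty$ and $\delta>0$, there are $t,K$, depending only on $\lambda,\eta,\delta$, for which the reweighting algorithm has limiting error at most $R_\eta(\lambda)+\delta$.

The error of a rotation-invariant learner does not depend on $U$. For these learners the lower bound therefore holds on every instance.

**Corollary 5.** Under (A1)–(A4), every rotation-invariant learner has error at least $R_\eta(\lambda)-o(1)$ for every $U$, including $U=I$. It can approach $\eta$ only if $n\|\mu\|^4/p\to\infty$. It is asymptotically no better than guessing if $n\|\mu\|^4/p\to0$.

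The same proof shows that heavy tails do not lower the Gaussian threshold $\lambda=1$ for clustering.

**Corollary 6.** Assume (A1)–(A4) with $\lambda\le1$, and let $U$ be Haar distributed. Every estimator $\hat u\in[-1,1]^n$ computed from $x_1,\dots,x_n$ satisfies $\mathbb E\big|\frac1n\sum_i\hat u_i\tilde y_i\big|\to0$.

### 3.2 The price of benign overfitting

The next calculation agrees with the known bounds [4, 5, 6]. It allows a comparison with Theorem 4.

**Proposition 7.** Assume (A1), (A3), (A4) and $n\|\mu\|^2=o(p)$. The last condition is automatic if $\lambda<\infty$. With probability tending to one, the training set is separable. The test error of the maximum margin classifier converges in probability to
$$\eta+(1-2\eta)\,\Phi\big(-(1-2\eta)\lambda\big).$$

In this regime, the maximum margin classifier overfits benignly exactly when some learner can reach the noise level. For $0<\lambda<\infty$, it attains the optimal error if and only if $\eta=0$. In general it needs $r_*/(1-2\eta)^2$ times as many samples as the best learner, whatever the tails are.

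### 3.3 When the noise distribution matters

**Proposition 8.** Let the marginals be identical, with variance one.

1. *Known basis.* Assume (A3). Let $U=I$ be known, and let the marginals be generalized normal, with density proportional to $\exp(-|t/\sigma|^\gamma)$ and $\gamma<1/2$. Let $\mu\in\{\pm h\}^p$ with $h\to0$. If $nph^{2+4\gamma}\to\infty$, some learner has error tending to $\eta$.
2. *Proportional sample size.* Let $n/p\to\delta\in(0,\infty)$, $\eta=0$ and $\nu=ae_1$, where $0<\delta a^4<3$. Then $\limsup R_p^*$ for Laplace noise is strictly smaller than $\lim R_p^*$ for Gaussian noise.
3. *Discrete noise.* Assume (A3). For uniform $\pm1$ marginals and $\nu=ae_1$ with $a$ transcendental, $R_p^*\to\eta$ although $\lambda=0$.

In part 1 we have $\lambda_p^2=nph^4$. For example, take $\gamma=1/4$ and $n\asymp\sqrt p$. Throughout the range $1\ll\|\mu\|\ll p^{1/8}$, a learner that knows the basis reaches the noise level, while every rotation-invariant learner is no better than guessing.

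## 4 Sketch of proof of Theorem 4

Complete proofs are in Appendix B. Multiplying the inputs by a scalar bounded above and below, we assume $\mathrm{tr}\,\Sigma^2=p$. Then
$$\|\nu\|^2=\lambda_p\sqrt{p/n},\qquad \mathrm{tr}\,\Sigma\le p.$$
We work in the hidden basis. Thus $x_i=q_i+u_i\nu$, where $q_i$ is the noise vector of sample $i$ and $u_i=\tilde y_i$.

For Corollary 6, we allow $\eta=1/2$ in Lemmas 9 and 13–15. In that case $r_*$ denotes the largest solution of (1).

**Lemma 9.** The function $H$ is continuous and nondecreasing, with $H(0)=(1-2\eta)^2$. It is strictly increasing if $\eta>0$. If $\eta<1/2$, equation (1) has exactly one solution in $[0,1]$. If $\eta=1/2$ and $\lambda\le1$, its only solution is $0$.

A *blank sample* is an independent draw from $P_{\rm clust}$, with no signal added.

**Lemma 10.** Assume (A1). Let $\sqrt p\,A$ be the $m\times p$ matrix whose rows are $x_1,\dots,x_n$ and $m-n$ blank samples. Pad $u$ with zeros to length $m$. If $m=o(p)$ and $m\|\nu\|^2=o(p)$, the following hold in probability.

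- **(a)** $\|ADA^\top-p^{-1}\mathrm{tr}(D\Sigma)I\|_{\rm op}\to0$ for diagonal matrices $0\preceq D\preceq CI$ independent of $A$. In particular, $\|A\Sigma A^\top-I\|_{\rm op}\to0$.
- **(b)** $\max_j\|Ae_j\|\to0$, and $\|Av\|\to0$ for deterministic unit vectors $v$.
- **(c)** $\|A\nu-\lambda_pu/\sqrt n\|\to0$.

Appending a vector $x$ to these samples adds a row to their Gram matrix. Up to scale, that row is
$$T(x)=\big(Ax,\ \|x\|^2/\sqrt p\big).$$
The next lemma shows that a small fraction of smooth coordinates makes the law of such a row insensitive to small perturbations.

**Lemma 11.** Fix $c,C>0$ and an even, compactly supported $C^1$ density $\rho$ with $\int\rho'^2/\rho<\infty$. Let $\zeta=\bar\zeta+\zeta^\circ\in\mathbb R^k$, where $cp\le k\le p$, the vector $\bar\zeta$ is deterministic with $\|\bar\zeta\|_\infty\le C$, and $\zeta^\circ\sim\rho^{\otimes k}$. Let $B$ be a deterministic $m\times k$ matrix with $BB^\top\succeq cI$ and $m=o(p)$. Put $Y(\zeta)=(B\zeta,\|\zeta\|^2/\sqrt p)$.

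Then, for $\|e\|\le\delta\le1$ and every affine function $t:\mathbb R^k\to\mathbb R$,
$$\big\|\mathrm{Law}\big(Y(\zeta)+(e,t(\zeta))\big)-\mathrm{Law}(Y(\zeta))\big\|_1\le C'\delta+2\,\mathbb P[|t(\zeta)|>\delta]+o(1).$$
The constant $C'$ and the $o(1)$ term are uniform in $k,\bar\zeta,B,e,t,\delta$.

The central step says that a shift of $q$, when seen through $T$, has the Gaussian likelihood ratio.

**Theorem 12 (Cameron–Martin formula for projections).** Assume (A1), (A2) and $\mathrm{tr}\,\Sigma^2=p$. Let $\mathcal X$ be a random element independent of $q\sim P_{\rm clust}$. Let $A=A(\mathcal X)$ be any $m\times p$ matrix with $m=o(p)$ that satisfies (a) and (b) of Lemma 10. Suppose that $\|\nu\|^2=o(\sqrt p)$, and that $b=A\nu$ satisfies $\|b\|\to\lambda<\infty$ in probability. Put
$$\Lambda=\exp\big(b\cdot Aq-\|b\|^2/2\big).$$
Then there is a constant $C$ such that, for every $M\ge1$,
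$$\limsup_{p\to\infty}\ \sup_{|F|\le1}\Big|\mathbb EF\big(\mathcal X,T(q+\nu)\big)-\mathbb E\big[F(\mathcal X,T(q))\,(\Lambda\wedge M)\big]\Big|\le\frac CM .$$

The theorem does not require $Aq$ to be close to a Gaussian vector, and the laws of $q$ and $q+\nu$ may be mutually singular. The idea is to replace the shift by a linear tilt of the marginals that moves $\mathbb E[Aq]$ by the same amount. The statistic $T$ cannot distinguish the two. The information in a linear tilt is governed by the variance alone, which is why the Fisher information of the noise never appears.

When $\eta=0$, Theorem 12 already gives the lower bound. With label noise, the new row may also carry information about the unknown clean labels $u$ through its non-Gaussian features. We remove this difficulty by giving the learner many blank samples. The vector $u$ contains only $n$ bits, so at some point one more blank sample reveals almost nothing.

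In Lemmas 13–16 we assume (A1)–(A4) with $\lambda<\infty$.

**Lemma 13.** There are deterministic $k=o(n)$ and $N=o(\sqrt{np})$ with the following property. Let $\mathcal D$ consist of the Gram matrix of $x_1,\dots,x_n$ and $N$ blank samples, the labels $y_1,\dots,y_n$, and the clean labels $u_1,\dots,u_k$. Put $\Gamma=\mathrm{Cov}(u\mid\mathcal D)$. For a fresh blank sample $q$,
$$I(u;T(q)\mid\mathcal D)\to0,\qquad n^{-2}\,\mathbb E\|\Gamma\|_{\rm HS}^2\to0 .$$

Fix this $\mathcal D$. Write $\bar u=\mathbb E[u\mid\mathcal D]$ and $r=\|\bar u\|^2/n$. Let $P_\pm$ be the law of $(\mathcal D,T(q\pm\nu))$. The next lemma says that testing $P_+$ against $P_-$ is asymptotically the same as observing $r$ and $\pm\lambda\sqrt r+Z$.

**Lemma 14.** Let $G:[0,\infty)^2\to\mathbb R$ be Lipschitz and positively homogeneous of degree one. Let $\varphi$ be bounded and measurable. Then
$$\int\varphi(r)\,G(dP_+,dP_-)=\mathbb E\Big[\varphi(r)\,G\big(e^{\lambda\sqrt rZ-\lambda^2r/2},\,e^{-\lambda\sqrt rZ-\lambda^2r/2}\big)\Big]+o(1).$$
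The integral is defined using densities with respect to any dominating measure.

A new labeled sample is exchangeable with the old ones. This forces $r$ to satisfy (1) approximately.

**Lemma 15.** We have $(r-r_*)_+\to0$ in probability.

**Lemma 16.** Let $\lambda>0$. Define $\tau_{0,k}=0$ and $\tau_{t,k}=\lambda^2\frac kK H(\tau_{t-1,k-1})$ for $1\le t\le k\le K$. For $1\le t<K$, the error of the reweighting algorithm converges to $\eta+(1-2\eta)\Phi(-\sqrt{\tau_{t,K}})$.

Lemmas 14 and 15 give the lower bound in Theorem 4. Lemmas 9 and 16 give the upper bound.

## 5 Conclusion

The main findings are as follows.

1. With an unknown basis and $1\ll n\ll p$, the optimal error is $R_\eta(\lambda)$ for all noise distributions satisfying (A1) and (A2). In this regime, the question in [1] about leveraging heavy tails has a negative answer.
2. The bound applies on every instance to fully connected networks, whatever their depth and learning rate.
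3. The maximum margin classifier attains the optimal threshold. Its loss in sample size is $r_*/(1-2\eta)^2$ and is caused only by label noise.

Several questions remain open.

1. Our limit has additive error $o(1)$. It does not give the optimal rate at which the excess error vanishes when $\lambda=\infty$, and tails may matter there.
2. We do not treat adversarial label flips, infinite fourth moments, or densities whose support has gaps.
3. Proposition 8(2) uses a mean aligned with a hidden axis. For delocalized means, the Gaussian optimum may persist when $n/p$ is a small constant.

# Supplementary Materials

## A Auxiliary results

**Proposition 17 ([23], Theorem 1.1).** Let $W$ be an $N\times l$ matrix with independent mean-zero entries whose $(4+\varepsilon_0)$-th moments are at most $C_0$. For a deterministic $k\times N$ matrix $B$,
$$\mathbb E\|BW\|_{\rm op}\le C(\varepsilon_0,C_0)\,\|B\|_{\rm op}\,(\sqrt k+\sqrt l).$$

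**Proposition 18 ([24]).** Let $X$ be bounded and $V_t=\mathrm{Var}(X\mid\sqrt tX+Z)$. Then $\mathbb EV_t$ is continuous on $[0,\infty)$, and its derivative for $t>0$ is $-\mathbb EV_t^2$.

We also use Lyapunov's central limit theorem in the following conditional form, referred to as **the CLT**. Let $w_1,\dots,w_l$, with $l$ fixed, be jointly independent of $q$. Suppose $\|w_a\|=O_P(1)$ and $\|w_a\|_\infty=o_P(1)$. Under (A1), the conditional law of $(w_a\cdot q)_a$ is within $o_P(1)$, in bounded-Lipschitz distance, of the centered Gaussian law with covariance $(w_a^\top\Sigma w_{a'})$.

For $w_a=A^\top v_a$ with $\|v_a\|=O_P(1)$, Lemma 10 gives
$$\|w_a\|_\infty\le\|v_a\|\max_j\|Ae_j\|=o_P(1),\qquad w_a^\top\Sigma w_{a'}=v_a\cdot v_{a'}+o_P(1).\tag{2}$$
Here $v_a$ may depend on $A$.

## B Missing proofs

### B.1 Proof of Lemma 9

Let $V\in[0,1]$ be the variance of $\tilde y$ given $y$ and $Y=\sqrt t\,\tilde y+Z$. Then $1-H=\mathbb EV$. Proposition 18, applied given $y$, shows that $H$ is continuous and that
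$$0\le H'=\mathbb EV^2\le1-H.$$
If $\eta>0$, then $V>0$ and so $H'>0$. The value of $H(0)$ is immediate.

For $t>0$, the estimator $\sqrt t\,Y/(1+t)$ has mean squared error $1/(1+t)$. It is unbounded, so it is not the conditional mean. Hence $1-H<1/(1+t)$, and
$$tH'\le t(1-H)<H.$$
Thus $H(t)/t$ is strictly decreasing, and (1) has at most one positive solution. If $\eta<1/2$, then $H(0)>0$ and $H\le1$, so there is exactly one solution.

If $\eta=1/2$, then $H(0)=0$ and $H'<1$ on $(0,\infty)$. Thus $H(t)<t$ for $t>0$, which proves the last claim. ∎

### B.2 Proof of Lemma 10

Write $\sqrt p\,A=W+u\nu^\top$, where $W$ has independent rows with law $P_{\rm clust}$. We have $\|u\nu^\top\|_{\rm op}=\sqrt n\|\nu\|=o(\sqrt p)$. Proposition 17 gives $\mathbb E\|W\|_{\rm op}\le C\sqrt p$. It therefore suffices to prove (a) for $W/\sqrt p$. We condition on $D$.

Each diagonal entry of $WDW^\top$ has mean $\mathrm{tr}(D\Sigma)$ and variance at most $Cp$. The probability that one of them deviates by $\delta p$ is at most $Cm/(\delta^2p)\to0$.

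The off-diagonal part of a matrix is four times the average, over subsets $I$ of the indices, of its $I\times I^c$ block padded with zeros. Here that block is $W_IDW_{I^c}^\top$, whose two random factors are independent. By Proposition 17, its expected norm is at most $C\sqrt m\,\mathbb E\|W_I\|_{\rm op}\le C\sqrt{mp}=o(p)$. This proves (a).

For (b), divide the columns into $K$ nearly equal groups and apply (a) to the coordinate projection onto each group. This gives $\max_j\|Ae_j\|^2\le C/K+o_P(1)$ for every fixed $K$. The second claim follows from $\mathbb E\|Wv\|^2\le Cm$.

Finally, $A\nu=W\nu/\sqrt p+\lambda_pu/\sqrt n$, and $\mathbb E\|W\nu\|^2\le Cm\|\nu\|^2=o(p)$. This proves (c). ∎

### B.3 Proof of Lemma 11

Let $E\subset\mathbb R^k$ be spanned by the rows of $B$, the vector $\bar\zeta$ and the gradient of $t$. Let $\Pi$ be the orthogonal projection onto $E^\perp$. Its rank $d$ is at least $k-m-2$. Write
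$$\zeta=z+\sqrt R\,\omega,\qquad z\in E,\quad R=\|\Pi\zeta^\circ\|^2,$$
where $\omega$ is a unit vector in $E^\perp$. Since $\mathbb E\|(I-\Pi)\zeta^\circ\|^2=o(p)$, there is $c_1>0$ with $\mathbb P[R<3c_1p]=o(1)$.

If $f$ is the density of $\zeta$, the density of $(z,\omega,R)$ is
$$g(z,\omega,R)=\tfrac12R^{d/2-1}f(z+\sqrt R\,\omega).$$
Put $\psi_j=(\rho'/\rho)(\zeta_j^\circ)$. Where $g>0$,
$$\partial_Rg=g\cdot\frac{d-2+\psi\cdot\Pi\zeta^\circ}{2R}.$$
Where $g=0$ and $R>0$, the derivative vanishes, because $g$ is nonnegative and $C^1$.

The pairs $(\zeta_j^\circ,\psi_j)$ are independent and centered, and $\mathbb E[\zeta_j^\circ\psi_j]=-1$. Expanding the bilinear form shows that $\psi\cdot\Pi\zeta^\circ$ has mean $-d$ and variance at most $C\|\Pi\|_{\rm HS}^2\le Cp$. Therefore
$$\int_{R\ge c_1p}|\partial_Rg|\le C/\sqrt p.$$

Let $s(z)$ be measurable, with $|s(z)|\le s_0\le c_1p$ on the support of $z$. Integrate $|g(z,\omega,R-s(z))-g(z,\omega,R)|$ separately over $R<2c_1p$ and $R\ge2c_1p$. This gives
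$$\|\mathrm{Law}(z,R+s(z))-\mathrm{Law}(z,R)\|_1\le2\,\mathbb P[R<3c_1p]+Cs_0/\sqrt p.\tag{3}$$

We have $t(\zeta)=t(z)$. Replacing $t$ by $\bar t=t\,\mathbf 1\{|t|\le\delta\}$ costs at most $2\,\mathbb P[|t|>\delta]$. Let $w=B^\top(BB^\top)^{-1}e\in E$, so that $Bw=e$ and $\|w\|\le C\delta$. Define
$$s(z)=\sqrt p\,\bar t(z)-2w\cdot z-\|w\|^2,\qquad \Theta(z,R)=\Big(Bz+e,\ \frac{\|z+w\|^2+R}{\sqrt p}\Big).$$
Since $\|z\|\le\|\zeta\|\le C\sqrt p$, we have $|s(z)|\le C\delta\sqrt p$. Moreover,
$$Y(\zeta)+(e,\bar t)=\Theta(z,R+s(z)),\qquad Y(\zeta+w)=\Theta(z,R).$$
By (3), the laws of these two vectors differ by at most $C\delta+o(1)$. Finally,
$$\|\mathrm{Law}(\zeta+w)-\mathrm{Law}(\zeta)\|_1\le\int|w\cdot\nabla f|=\mathbb E|w\cdot\psi|\le C\delta.\qquad∎$$

### B.4 Proof of Theorem 12

Fix a small $\varepsilon>0$. Constants $C_\varepsilon$ may depend on it, while constants $C$ do not.

**Step 1: splitting the marginals.** Let $\pi_j$ be the law of the coordinate $q_j$. Take $c$ and intervals $I_j$ from Definition 1. Let $\rho$ be the density proportional to $(c^2/4-t^2)_+^2$, and let $\rho_j$ be its translate to the midpoint of $I_j$. Choose $a\in(0,\varepsilon]$ with $a\rho\le c/2$. Then
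$$\pi_j=a\rho_j+(\pi_j|_{I_j}-a\rho_j)+\pi_j|_{I_j^c}$$
is a sum of three nonnegative measures.

Generate each $q_j$ by first choosing one of these components. Let $S$ and $J$ be the sets of indices for which the first and second components are chosen. Then $\mathbb P[j\in S]=a$ and $\mathbb P[j\notin J]\le2\varepsilon$. Given $j\in J$, the law of $q_j$ is supported on $I_j$ and dominates $(c/2)\mathrm{Leb}$ there.

Define
$$\chi_j=\big(q_j-\mathbb E[q_j\mid j\in J]\big)\mathbf 1\{j\in J\},\qquad \xi_j=\sigma_j^2\chi_j/\mathbb E\chi_j^2.$$
By (A1) and the Cauchy–Schwarz inequality, $|\mathbb E\chi_j^2-\sigma_j^2|\le C\sqrt\varepsilon$. For small $\varepsilon$, it follows that $|\xi_j|\le C_\varepsilon$ and
$$\mathbb E\xi_j=0,\qquad\mathbb E[\xi_jq_j]=\sigma_j^2,\qquad \mathbb E(\xi_j-q_j)^2=\mathbb E\xi_j^2-\sigma_j^2\le C\sqrt\varepsilon.\tag{4}$$

**Step 2: the tilt.** Put $\theta=A^\top b$. Properties (a) and (b) give $\|\theta\|\le\lambda+o_P(1)$ and $\|\theta\|_\infty=o_P(1)$. Reset $\theta$ to zero unless $\|\theta\|\le\lambda+1$ and $C_\varepsilon\|\theta\|_\infty\le1/2$. This changes it with probability $o(1)$. Let
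$$L=\prod_j(1+\theta_j\xi_j).$$

Given $\mathcal X$, construct $q'$ independently across coordinates. For $j\notin J$, put $q_j'=q_j$. For $j\in J$, let $q_j'$ have the conditional law of $q_j$ multiplied by the density $1+\theta_j\xi_j$, and couple it with $q_j$ through their quantile functions. Then, for bounded $F$,
$$\mathbb E[F(q')\mid\mathcal X]=\mathbb E[F(q)L\mid\mathcal X].\tag{5}$$

The two coupled distribution functions differ by at most $C_\varepsilon|\theta_j|$. Both increase at rate at least $c/4$ on their common support $I_j$. Their quantile functions therefore differ by at most $4C_\varepsilon|\theta_j|/c$. After enlarging $C_\varepsilon$,
$$|q_j'-q_j|+|q_j'^2-q_j^2|\le C_\varepsilon|\theta_j|.$$

By (4) and (5), $\mathbb E[q'-q\mid\mathcal X]=\Sigma\theta$. Independence gives
$$\mathbb E\big[\|A(q'-q)-A\Sigma\theta\|^2\mid\mathcal X\big]\le C_\varepsilon\|\theta\|^2\max_j\|Ae_j\|^2=o_P(1).$$
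By (a), $A\Sigma\theta=b+o_P(1)$.

Similarly, $\|q'\|^2-\|q\|^2$ has conditional variance at most $C_\varepsilon$ and conditional mean $\theta\cdot\kappa$. Here $\kappa_j=\mathbb E[\xi_jq_j^2]$ is deterministic and bounded. By (b), $|\theta\cdot\kappa|\le\|b\|\|A\kappa\|=o_P(\sqrt p)$. Also $2\nu\cdot q+\|\nu\|^2=o_P(\sqrt p)$. Combining these estimates,
$$T(q+\nu)-T(q')=:(e,t)=o_P(1).\tag{6}$$

**Step 3: total variation.** Condition on $\mathcal X$, on the sets $S,J$, and on all pairs $(q_j,q_j')$ with $j\notin S$. The remaining vector $\zeta=q_S=q_S'$ has independent coordinates with densities $\rho_j$.

Let $B$ consist of the columns of $A$ indexed by $S$. Then $T(q')=Y(\zeta)+\text{constant}$. In (6), the vector $e$ does not depend on $\zeta$, and $t$ is affine in $\zeta$.

With probability tending to one, $|S|\ge ap/2$. Applying (a) to the coordinate projection onto $S$ gives $BB^\top\succeq(a/C)I$, again with probability tending to one. Apply Lemma 11, average over the conditioning, and use (6). Letting $p\to\infty$ and then $\delta\to0$ yields
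$$\big\|\mathrm{Law}(\mathcal X,T(q+\nu))-\mathrm{Law}(\mathcal X,T(q'))\big\|_1\to0.\tag{7}$$

**Step 4: the likelihood ratio.** By (4),
$$\mathbb E[L^2\mid\mathcal X]=\prod_j(1+\theta_j^2\,\mathbb E\xi_j^2)\le C.$$
The $\xi_j$ are bounded and $\|\theta\|_\infty=o_P(1)$. A Taylor expansion and Chebyshev's inequality give
$$\log L=\theta\cdot\xi-\tfrac12\sum_j\theta_j^2\,\mathbb E\xi_j^2+o_P(1).$$
By (a), $\log\Lambda=\theta\cdot q-\frac12\theta^\top\Sigma\theta+o_P(1)$. Hence (4) implies
$$\limsup_p\mathbb E\big[1\wedge|\log L-\log\Lambda|\big]\le C\varepsilon^{1/4}.$$
The function $s\mapsto e^s\wedge M$ is $M$-Lipschitz and takes values in $[0,M]$. Also $\mathbb E(L-M)_+\le\mathbb EL^2/M$. Thus
$$\limsup_p\mathbb E|L-\Lambda\wedge M|\le C/M+CM\varepsilon^{1/4}.$$
Combine this with (5) and (7), and let $\varepsilon\to0$. ∎

### B.5 Proof of Lemma 13

Write $\mathcal D_{k,N}$ for the data in the statement, built from one sequence of blank samples. Put $k_0=\lfloor\sqrt n\rfloor$ and $N_0=\lceil n^{3/4}p^{1/4}\rceil$. Then $n\ll N_0\ll\sqrt{np}$. The chain rule gives
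$$\sum_{N=0}^{N_0-1}I(u;\mathcal D_{k,N+1}\mid\mathcal D_{k,N})\le n\log2,\qquad\sum_{k=0}^{k_0-1}I(u_n;u_{k+1}\mid\mathcal D_{k,N})\le\log2.$$
Averaging over both indices, we find a pair $(k,N)$ for which the two summands add up to at most $(n/N_0+1/k_0)\log2\to0$.

The first summand equals $I(u;T(q)\mid\mathcal D)$. For distinct $i,j>k$, exchangeability and Pinsker's inequality give $\mathbb E\Gamma_{ij}^2\le2I(u_n;u_{k+1}\mid\mathcal D)$. The other off-diagonal entries vanish, and the diagonal entries are at most one. ∎

### B.6 Proof of Lemma 14

Lemma 10 applies with $m=n+N$, since $m=o(\sqrt{np})$. Also $\|\nu\|^2=o(\sqrt p)$, since $n\to\infty$. Let $\mathcal X$ contain all $m$ samples in the hidden basis and all their labels. Write $\epsilon_M$ for any quantity with $\lim_{M\to\infty}\limsup_p|\epsilon_M|=0$.

For $v\in\mathbb R^n$, define
$$\ell(v)=\frac\lambda{\sqrt n}\sum_{i\le n}v_iT_i,\qquad f_M(s)=e^{s-\lambda^2/2}\wedge M.$$
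Let $\hat P_\pm$ and $Q$ be the laws of $(u,\mathcal D,T)$ when $T=T(q\pm\nu)$ and $T=T(q)$, respectively. Let $Q'$ have the same $(u,\mathcal D)$ and $(\mathcal D,T)$ marginals as $Q$, with $u$ and $T$ conditionally independent given $\mathcal D$. Lemma 13 and Pinsker's inequality give $\|Q-Q'\|_1\to0$.

When $T=T(q)$, Lemma 10(c) and a conditional variance bound give $b\cdot Aq=\ell(u)+o_P(1)$. Applying Theorem 12 to $\pm\nu$, we obtain
$$\big\|\hat P_\pm-f_M(\pm\ell(u))\,Q'\big\|_1=\epsilon_M.\tag{8}$$

We next integrate out $u$. Put $\Psi_M(s,r)=\mathbb Ef_M(s+\lambda\sqrt{1-r}\,Z)$. We claim that, for fixed $M$,
$$\mathbb E_{Q'}\big[f_M(\pm\ell(u))\mid\mathcal D,T\big]-\Psi_M(\pm\ell(\bar u),r)\to0\quad\text{in }L^2(Q').\tag{9}$$
Take $T=T(q)$. Draw $u',u''$ from the law of $u$ given $\mathcal D$, conditionally independently of each other and of everything else. The second moment of the left side of (9) equals
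$$\mathbb E\prod_{v\in(u',u'')}\Big(f_M(\pm\ell(v))-\Psi_M(\pm\ell(\bar u),r)\Big).\tag{10}$$
By Lemma 13,
$$\mathbb E\Big(\frac{\bar u\cdot(u'-\bar u)}n\Big)^2\le\frac{\mathbb E\|\Gamma\|_{\rm op}}n\to0,\qquad \mathbb E\Big(\frac{(u'-\bar u)\cdot(u''-\bar u)}n\Big)^2=\frac{\mathbb E\|\Gamma\|^2_{\rm HS}}{n^2}\to0.$$
Since $\|u'\|^2=\|u''\|^2=n$, the Gram matrix of $\bar u$, $u'-\bar u$, $u''-\bar u$, divided by $n$, is $\mathrm{diag}(r,1-r,1-r)+o_P(1)$.

Given $(\mathcal X,u',u'')$, the variables $\ell(\bar u)$, $\ell(u'-\bar u)$ and $\ell(u''-\bar u)$ are linear forms in $q$. By (2) and the CLT, we may replace them in (10) by independent centered Gaussians with variances $\lambda^2r$, $\lambda^2(1-r)$ and $\lambda^2(1-r)$. This costs $o(1)$. The resulting expectation is zero by the definition of $\Psi_M$, which proves (9).

By (8) and (9), $P_\pm$ is within $\epsilon_M$ of $\Psi_M(\pm\ell(\bar u),r)$ times the law of $(\mathcal D,T(q))$. Using the Lipschitz property of $G$, and then the CLT for $\ell(\bar u)$,
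$$\int\varphi(r)G(dP_+,dP_-)=\mathbb E\Big[\varphi(r)\,G\big(\Psi_M(\lambda\sqrt rZ,r),\Psi_M(-\lambda\sqrt rZ,r)\big)\Big]+\epsilon_M.$$
Finally, for every $r\in[0,1]$,
$$\mathbb E\big|\Psi_M(\lambda\sqrt rZ,r)-e^{\lambda\sqrt rZ-\lambda^2r/2}\big|=\mathbb E\big(e^{\lambda Z-\lambda^2/2}-M\big)_+.$$
The right side tends to zero as $M\to\infty$. ∎

### B.7 Proof of Lemma 15

Add a sample with index $n+1$, and let $\mathcal D^+=(\mathcal D,T(x_{n+1}),y_{n+1})$. Define
$$r^+=\frac1{n+1-k}\sum_{i=k+1}^{n+1}\mathbb E[u_i\mid\mathcal D^+]^2.$$

We first show that $r^+-r\to0$ in $L^1$. For $u=(u_1,\dots,u_n)$, put $\Delta=\mathbb E[u\mid\mathcal D^+]-\bar u$. Then $\mathbb E\|\Delta\|^2=\mathbb E[(u-\bar u)\cdot\Delta]$.

For each value $y$ of $y_{n+1}$, the vector $\Delta$ is a function $\Delta_y(\mathcal D,T)$. We choose a version with norm at most $2\sqrt n$ everywhere. Conditional independence under $Q'$ gives
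$$\mathbb E_{Q'}\Big(\frac{(u-\bar u)\cdot\Delta_y}n\Big)^2\le\frac{4\,\mathbb E\|\Gamma\|_{\rm op}}n\to0.$$
By (8), every event $E$ satisfies $\hat P_\pm(E)\le MQ'(E)+\epsilon_M$. Thus $(u-\bar u)\cdot\Delta_y/n$ also tends to zero in $\hat P_\pm$-probability. It is bounded, so $\mathbb E\|\Delta\|^2=o(n)$. Since $k=o(n)$, it follows that $\mathbb E|r^+-r|\to0$.

Let $\varphi$ be Lipschitz. The samples $k+1,\dots,n+1$ play symmetric roles in $\mathcal D^+$, so
$$\mathbb E[\varphi(r^+)\,r^+]=\mathbb E\big[\varphi(r^+)\,\mathbb E[u_{n+1}\mid\mathcal D^+]^2\big].$$
We may replace $r^+$ by $r$ on both sides, with error $o(1)$. By Bayes' rule, the right side then equals $\int\varphi(r)G(dP_+,dP_-)$, where
$$G(s,t)=\frac{((1-\eta)s-\eta t)^2}{2((1-\eta)s+\eta t)}+\frac{(\eta s-(1-\eta)t)^2}{2(\eta s+(1-\eta)t)}$$
and $0/0=0$. This function is positively homogeneous. It is Lipschitz because the partial derivatives of $(s-t)^2/(s+t)$ are bounded by $3$.

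Lemma 14 and the definition of $H$ now give
$$\mathbb E\big[\varphi(r)\,\big(r-H(\lambda^2r)\big)\big]\to0.$$
Take $\varphi(r)=(r-r_*)_+$. Since $H\le1$ and $r_*$ is the largest solution of (1), the integrand is continuous, zero on $[0,r_*]$, and positive on $(r_*,1]$. The claim follows. ∎

### B.8 Proof of Lemma 16

Use Lemma 10 with $m=n$. We prove by induction on $t$ that, for $|\mathcal A|=k\ge t$, the vector $w=w_t(\mathcal A)$ satisfies, in probability,
$$w\cdot\nu\to\tau_{t,k},\qquad w^\top\Sigma w\to\tau_{t,k},\qquad\|w\|_\infty\to0.\tag{11}$$
This is clear for $t=0$.

For $t\ge1$, write $w=\lambda_pA^\top a/\sqrt n$. Here $a_i$ is the hyperbolic tangent in the definition of $w_t$, and $a_i=0$ outside the blocks in $\mathcal A$.

Fix $l\in\mathcal A$. Put $w'=w_{t-1}(\mathcal A\setminus\{l\})$ and $\tau=\tau_{t-1,k-1}$. The vector $w'$ is independent of the samples in $B_l$. Given $w'$, the triples $(u_i,y_i,w'\cdot x_i)$ with $i\in B_l$ are i.i.d. By the induction hypothesis and the CLT, their conditional law converges to that of $(\tilde y,y,\tau\tilde y+\sqrt\tau Z)$.

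Bayes' rule gives
$$\tanh(h_\eta y+\tau\tilde y+\sqrt\tau Z)=\mathbb E[\tilde y\mid y,\sqrt\tau\,\tilde y+Z].$$
Hence the averages of $a_iu_i$ and of $a_i^2$ over $B_l$ both converge to $H(\tau)$. Summing over $l$, both $a\cdot u/n$ and $\|a\|^2/n$ converge to $(k/K)H(\tau)$. Lemma 10(c) and (2) give (11).

The CLT for a fresh input then gives $\mathbb P[\hat y\ne\tilde y]\to\Phi(-\sqrt{\tau_{t,K}})$. The test label is flipped independently, so every learner satisfies
$$\mathbb P[\hat y\ne y]=\eta+(1-2\eta)\,\mathbb P[\hat y\ne\tilde y].\tag{12}$$
This proves the lemma. ∎

### B.9 Proofs of Theorem 4 and Corollary 6

**Lower bound.** For $\lambda=\infty$, the bound follows from (12). Let $\lambda<\infty$. It suffices to bound the error averaged over a Haar distributed $U$.

Two tuples of vectors with the same Gram matrix differ by an orthogonal map. Therefore, given all vectors in the hidden basis and all labels, the law of the rotated inputs depends only on their Gram matrix. Any prediction is thus a randomized function of $(\mathcal D,T(x))$. By Lemma 14 with $G(s,t)=\frac12(s\wedge t)$, and then Lemma 15,
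$$\mathbb P[\hat y\ne\tilde y]\ge\frac12\int dP_+\wedge dP_-=\mathbb E\,\Phi(-\lambda\sqrt r)+o(1)\ge\Phi(-\lambda\sqrt{r_*})-o(1).$$
Now apply (12).

**Upper bound.** If $\lambda=0$, guessing achieves $R_\eta(0)=1/2$.

Let $0<\lambda<\infty$. For fixed $t$, as $K\to\infty$, the number $\tau_{t,K}$ converges to the $t$-th iterate from $0$ of $\tau\mapsto\lambda^2H(\tau)$. By Lemma 9, these iterates increase to $\lambda^2r_*$. Lemma 16 gives the claim.

For $\lambda=\infty$, use $w=n^{-1}\sum_iy_ix_i$. Write $w=\bar s\nu+\bar q$, where $\bar s=n^{-1}\sum_iy_iu_i$, and write $\tilde yx=\nu+\tilde q$. Then
$$\tilde y\,w\cdot x=\bar s\|\nu\|^2+\bar s\,\nu\cdot\tilde q+\nu\cdot\bar q+\bar q\cdot\tilde q.$$
The variable $\bar s$ has mean $1-2\eta$ and variance at most $1/n$. The last three terms have second moments at most $C\|\nu\|^2$, $C\|\nu\|^2/n$ and $Cp/n$. Chebyshev's inequality gives
$$\mathbb P[\tilde y\,w\cdot x\le0]\le\frac C{(1-2\eta)^2}\Big(\frac1n+\frac1{\|\nu\|^2}+\frac p{n\|\nu\|^4}\Big).\tag{13}$$
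This tends to zero when $n\|\nu\|^4/p\to\infty$ and (A3) holds. Note that (13) uses only that, given $\tilde y$, the input has mean $\tilde y\nu$ and covariance at most $CI$. ∎

**Proof of Corollary 6.** Take $\eta=1/2$. Lemmas 9 and 15 give $r\to0$ in probability. As above, $\hat u$ is a randomized function of $\mathcal D$, so it is conditionally independent of $u$ given $\mathcal D$. Therefore
$$\frac1n\mathbb E|\hat u\cdot u|\le\mathbb E\sqrt r+\big(\mathbb E\|\Gamma\|_{\rm op}/n\big)^{1/2}\to0.\qquad∎$$

### B.10 Proof of Proposition 7

Use Lemma 10 with $m=n$. Put $D_y=\mathrm{diag}(y_i)$ and
$$\mathcal K=\frac p{\mathrm{tr}\,\Sigma}\,D_yAA^\top D_y.$$
Then $\|\mathcal K-I\|_{\rm op}=o_P(1)$. In particular, the inputs are linearly independent, and hence separable, with probability tending to one.

By duality, the maximum margin direction is $w=A^\top D_ya/\sqrt n$, where $a$ maximizes $\mathbf 1\cdot a-\frac12a^\top\mathcal Ka$ over $a\ge0$. Since $\mathbf 1$ is feasible, $(\mathbf 1-\mathcal Ka)\cdot(\mathbf 1-a)\le0$. Rearranging,
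$$(\mathbf 1-a)^\top\mathcal K(\mathbf 1-a)\le\big((\mathcal K-I)\mathbf 1\big)\cdot(\mathbf 1-a).$$
Thus $\|a-\mathbf 1\|=o_P(\sqrt n)$. Lemma 10(c) and (2) give
$$w\cdot\nu=\lambda_p\big(1-2\eta+o_P(1)\big)+o_P(1),\qquad w^\top\Sigma w=1+o_P(1),\qquad\|w\|_\infty=o_P(1).$$
The CLT and (12), applied given the training set, complete the proof. ∎

### B.11 Proof of Proposition 8

**Part 1.** Let $f$ be the marginal density. Replace each coordinate $x_j$ by $h^{-1/2}\,\mathrm{sign}(x_j)\,\mathbf 1\{|x_j|<2h\}$. Given $\tilde y$, the new coordinates are independent and have variance at most $4f(0)$. Their means are $\tilde y\,\mathrm{sign}(\mu_j)$ times
$$h^{-1/2}\Big(\int_{-h}^hf-\int_h^{3h}f\Big)=(1+o(1))\,\frac{f(0)\,(3^{1+\gamma}-3)}{\sigma^\gamma(1+\gamma)}\,h^{1/2+\gamma}.$$
The new mean vector $\nu'$ therefore satisfies $n\|\nu'\|^4/p\asymp nph^{2+4\gamma}\to\infty$. Apply (13).

**Part 2.** A Laplace variable of variance one has the law of $\sqrt VZ$, where $V$ is exponential with mean one. Take $w=n^{-1}\sum_iy_ix_i$. Its first coordinate tends to $a$. By Lyapunov's theorem, the other coordinates contribute an independent $N(0,1/\delta)$ limit to $\tilde y\,w\cdot x$. The error of this invariant learner therefore converges to
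$$\mathbb E\,g(a^2V+1/\delta),\qquad g(v)=\Phi(-a^2/\sqrt v).$$

For Gaussian noise, the same calculation gives $g(a^2+1/\delta)$. In that case the learner is optimal. Indeed, under Haar $U$, the posterior weights of $\tilde y=\pm1$ are proportional to the averages of $\exp(\mu\cdot(nw\pm x))$ over the sphere $\|\mu\|=|a|$. These averages increase with $\|nw\pm x\|$, so $\mathrm{sign}(w\cdot x)$ is the Bayes rule.

Finally, $g'>0$ and $(\log g')'=(a^4-3v)/(2v^2)$, which is negative for $v\ge1/\delta$. Thus $g$ is strictly concave there, and Jensen's inequality gives $\mathbb Eg(a^2V+1/\delta)<g(a^2+1/\delta)$.

**Part 3.** Each inner product has the form
$$x_i\cdot x=k_0+k_1a+\tilde y_i\tilde y\,a^2$$
with integers $k_0,k_1$. Since $a$ is transcendental, this number determines $\tilde y_i\tilde y$. The majority vote of the values $y_i\tilde y_i\tilde y$ equals $\tilde y$ with probability tending to one. Meanwhile, $\lambda_p^2=na^4/p\to0$. ∎
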